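\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lb}{\bar L}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normsq}[1]{\left\|#1\right\|^{2}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sample-Optimal Acceleration of SGD for Over-Parameterized Models\\ (with a Line-Search)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model fits all of its training data, its stochastic gradients vanish at the solution. The \emph{strong growth condition} quantifies this with a constant $\rho$. Under this condition, Vaswani, Bach and Schmidt proved that stochastic gradient descent (SGD) with Nesterov acceleration reaches accuracy $\epsilon$ from $O(\rho\sqrt{L/\mu}\log(1/\epsilon))$ samples in the strongly-convex case and $O(\rho\sqrt{L/\epsilon})$ samples in the convex case. We show that if the sampled losses are convex and smooth, then $O(\rho\log(1/\epsilon))$ samples suffice in both cases. Our algorithm holds one sample at a time and takes several accelerated steps on it, using a line-search. We also determine the minimax error after $k$ samples exactly: it is $\frac12LR^2(1-1/\rho)^k$, where $R$ is the initial distance to a solution. The algorithm simultaneously uses an optimal number of gradient evaluations among linear-span methods. This number depends on the sample smoothness constants $L_z$ only through $\E\sqrt{L_z}$. For $\ell$-weakly convex losses, we show that $L$ can be replaced by $\mu+\ell$ in the earlier strongly-convex sample bound, up to logarithmic factors. The results rest on an equivalent form of the strong growth condition in terms of Moreau envelopes.
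\end{abstract}

\section{Introduction}
\label{sec:introduction}
Large machine learning models are often able to \emph{interpolate} their data, so that a single parameter vector minimizes the loss of every example. SGD then converges with a constant step-size~\cite{schmidt2013,ma2018}. A common way to quantify this effect is the strong growth condition (SGC)~\cite{polyak1987,schmidt2013}, which bounds the second moment of a stochastic gradient by $\rho$ times the squared norm of the full gradient.

Vaswani, Bach and Schmidt~\cite{vaswani2019} showed that the SGC allows Nesterov acceleration. Let the objective $f$ be $L$-smooth and let $R$ be the initial distance to a minimizer. Their main theorems bound the expected error after $k$ samples by
\begin{equation}
\Big(1-\frac1\rho\sqrt{\frac{\mu}{L}}\Big)^{k}\Big[f(w_0)-f^*+\frac\mu2R^2\Big]
\qquad\text{and}\qquad \frac{2\rho^2LR^2}{k^2}
\label{eq:vbs}
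\end{equation}
in the $\mu$ strongly-convex and convex cases respectively. Later analyses give rates of the same order~\cite{gupta2024,hermant2024} or treat more general noise and smoothness~\cite{lobanov2026}. Mishkin et al.~\cite{mishkin2024} announced a better dependence on $\rho$, but subsequently reported an error in the proof. Both~\cite{vaswani2019} and~\cite{mishkin2024} leave open how to combine acceleration with a line-search. Interpolation alone is not enough to improve on SGD: Woodworth and Srebro~\cite{woodworth2021} showed that every learning rule then has worst-case error $\Omega(1/k)$ in the convex case. For least squares, better sample bounds are known in terms of a statistical condition number~\cite{jain2018,jiang2026}.

Another line of work spends more computation on each sample. It includes stochastic proximal point methods~\cite{patrascu2018,asi2019}, minibatch-prox~\cite{wang2017}, data echoing~\cite{agarwal2020} and random projections~\cite{nedic2010,necoara2019}. Under interpolation, proximal and projection methods are known to converge linearly if one assumes suitable growth or regularity of the individual losses~\cite{asi2019,necoara2019}. Li et al.~\cite{li2024} analyse a federated proximal method through the average of the Moreau envelopes of the losses. FedProx~\cite{li2020} has been analysed under the SGC, with a proximal step-size limited by the smoothness constant. Our algorithm belongs to this family.

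In contrast to these works, we show that for convex losses the SGC controls proximal steps of \emph{every} size, with the same constant $\rho$. This gives an accelerated method that needs only $O(\rho\log(LR^2/\epsilon))$ samples (Section~\ref{sec:acc}). Compared to~\eqref{eq:vbs}, the factor $\sqrt{L/\mu}$ disappears in the strongly-convex case. In the convex case, the dependence on $1/\epsilon$ drops from polynomial to logarithmic. To our knowledge, these are the first such bounds under the SGC. Table~\ref{tab:rates} also gives the total number of gradient evaluations.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Strongly convex (times $\log\frac1\epsilon$)} & \multicolumn{2}{c}{Convex}\\
 & Samples & Gradients & Samples & Gradients\\ \hline
SGD~\cite{ma2018,vaswani2019} & $L_{\max}/\mu$ & $L_{\max}/\mu$ & $L_{\max}/\epsilon$ & $L_{\max}/\epsilon$\\
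Accelerated SGD~\cite{vaswani2019,gupta2024} & $\rho\sqrt{L/\mu}$ & $\rho\sqrt{L/\mu}$ & $\rho\sqrt{L/\epsilon}$ & $\rho\sqrt{L/\epsilon}$\\
This paper & $\rho$ & $\rho+\sqrt{\rho\Lb/\mu}$ & $\rho\log\frac L\epsilon$ & $\rho\log\frac L\epsilon+\sqrt{\rho\Lb/\epsilon}$
\end{tabular}
\caption{Complexity for convex $L_z$-smooth losses with $R=1$, up to constants. Here $L_{\max}=\sup_z L_z$ and $\Lb=(\E\sqrt{L_z})^2\le L_{\max}$.}
\label{tab:rates}
\end{table}

We use two things that~\eqref{eq:vbs} does not. The sampled losses are convex and smooth, and the current loss can be evaluated more than once. Both hold in the applications and experiments of~\cite{vaswani2019}. In Section~\ref{sec:nonconvex} we relax the convexity of the losses. In Section~\ref{sec:optimal} we show that the sample and gradient bounds are both optimal, and that repeated evaluation is needed. Finally, Section~\ref{sec:linear} treats linear models, where a sample can be processed at the cost of one SGD step.

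\section{Background}
\label{sec:background}
We minimize $f(w)=\E_z f_z(w)$ over $\mathbb R^d$, given independent samples $z_0,z_1,\dots$. A finite sum corresponds to drawing $z$ uniformly from $\{1,\dots,n\}$. Throughout, $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $\E\nabla f_z=\nabla f$. The set $W^*$ of minimizers is non-empty and $f^*$ is the minimum value. We write $D(w)=\dist(w,W^*)$ and assume $D(w_0)\le R$.

Each loss $f_z$ is $L_z$-smooth and, except in Section~\ref{sec:nonconvex}, convex. We set
\[
\Lb=\big(\E_z\sqrt{L_z}\big)^2 .
\]
The constants $L_z$ need not be bounded or known. Strong convexity, when assumed, concerns only $f$. A \emph{gradient evaluation} is the computation of $\nabla f_z$ at one point for one sample.

The SGC holds with constant $\rho\ge1$ if, for all $w$,
\begin{equation}
\E_z\normsq{\nabla f_z(w)}\le\rho\normsq{\nabla f(w)}. \label{eq:sgc}
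\end{equation}
For convex losses, it implies that any given point of $W^*$ minimizes almost every $f_z$.

For a differentiable convex function $\phi$ and $s>0$, the \emph{Moreau envelope} is
\[
\M_s\phi(w)=\min_u\Big\{\phi(u)+\frac1{2s}\normsq{u-w}\Big\}.
\]
The minimizer $p=\prox_{s\phi}(w)$ is characterized by $w-p=s\nabla\phi(p)$. If $m$ is affine with gradient $h$, then
\begin{equation}
\M_s m(w)=m(w)-\frac s2\normsq h. \label{eq:affine}
\end{equation}

\section{Nesterov acceleration with sample reuse under the SGC}
\label{sec:acc}
The algorithm has a damping parameter $\theta\in(0,1)$ and step-sizes $s_k>0$. In iteration $k$ it draws $z_k$, computes a direction $h_k$ from the loss $f_{z_k}$ alone, and sets
\begin{equation}
w_{k+1}=w_k-\theta s_kh_k. \label{eq:outer}
\end{equation}
The sample is then discarded.

To define $h_k$, write $\phi=f_{z_k}$, $w=w_k$, $s=s_k$ and $B=\theta s/(1-\theta)$. We apply Nesterov's method with backtracking~\cite{nesterov2013}, in its similar-triangles form~\cite{gasnikov2018}, to $\phi+\frac1{2s}\normsq{\cdot-w}$. Start from $x_0=v_0=w$, $A_0=0$, $G_0=0$ and $H=1/B$. In step $j$, let $a_j>0$ solve $Ha_j^2=A_j+a_j$, put $A_{j+1}=A_j+a_j$ and $\alpha_j=a_j/A_{j+1}$, and compute
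\begin{equation}
\begin{aligned}
\zeta_j&=\alpha_jv_j+(1-\alpha_j)x_j, & G_{j+1}&=G_j+a_j\nabla\phi(\zeta_j),\\
v_{j+1}&=w-\frac{G_{j+1}}{1+A_{j+1}/s},\qquad & x_{j+1}&=\alpha_jv_{j+1}+(1-\alpha_j)x_j.
\end{aligned}
\label{eq:inner}
\end{equation}
The step is accepted if
\begin{equation}
\phi(x_{j+1})\le\phi(\zeta_j)+\ip{\nabla\phi(\zeta_j)}{x_{j+1}-\zeta_j}+\frac H2\normsq{x_{j+1}-\zeta_j}. \label{eq:test}
\end{equation}
Otherwise $H$ is doubled and step $j$ is repeated. As soon as an accepted step gives $A_{j+1}\ge B$, we return $h_k=G_{j+1}/A_{j+1}$.

Each trial uses one gradient and two values of $\phi$. If $L_z$ is known, we can start from $H=\max\{L_z,1/B\}$ and omit the test. The method stores a constant number of vectors. When $BL_z\le1$ it returns $h_k=\nabla\phi(w)$, so~\eqref{eq:outer} is an ordinary SGD step.

The analysis starts from the following reformulation of the SGC, proved in Appendix~\ref{app:envelope}.

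\begin{proposition}
\label{prop:envelope}
For convex smooth losses, the SGC holds with constant $\rho$ if and only if
\begin{equation}
\E_z\big[\M_sf_z(w)\big]\ge\M_{\rho s}f(w)\qquad\text{for all $w$ and all $s>0$.} \label{eq:envelope}
\end{equation}
\end{proposition}

The SGC is the limit of~\eqref{eq:envelope} as $s\to0$. The proposition extends it to all $s$, with no smoothness constant appearing. This yields the following theorems, proved in Appendices~\ref{app:sc} and~\ref{app:c}.

\begin{theorem}[Strongly convex]
\label{thm:sc}
Suppose that the losses are convex, the SGC holds with constant $\rho$, and $f$ is $\mu$ strongly-convex. For any constant step-size $s_k=s>0$,
\[
\E\, D(w_k)^2\le\Big(1-\frac{\theta s\mu}{1+\rho s\mu}\Big)^kR^2 .
\]
In particular, $s=\frac{\theta}{(1-\theta)\rho\mu}$ gives
\[
\E f(w_k)-f^*\le\frac{LR^2}2\Big(1-\frac{\theta^2}\rho\Big)^k,
\]
with at most $1+\frac{5\theta}{1-\theta}\sqrt{\Lb/(\rho\mu)}$ gradient evaluations per sample in expectation.
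\end{theorem}

\begin{theorem}[Convex]
\label{thm:c}
Suppose that the losses are convex and the SGC holds with constant $\rho$. For any $\lambda_0>0$, the step-sizes
\[
s_k=\frac{\lambda_k}\rho,\qquad\lambda_k=\lambda_0\Big(1-\frac\theta\rho\Big)^k
\]
give
\[
\E f(w_k)-f^*\le\frac{R^2}{2\lambda_0}+\frac{LR^2}2\Big(1-\frac\theta\rho\Big)^k .
\]
The expected total number of gradient evaluations is at most $k+10\sqrt{\rho\lambda_0\Lb/(\theta(1-\theta))}$.
\end{theorem}

Both theorems concern the last iterate. In Theorem~\ref{thm:c}, the first term is reduced by computation alone, and only the second requires samples. Taking $\theta=1/2$ gives the entries of Table~\ref{tab:rates} (see Appendix~\ref{app:cor}).

\begin{corollary}
\label{cor:complexity}
For convex losses satisfying the SGC, expected error $\epsilon$ is reached with $N=O(\rho\log(LR^2/\epsilon))$ samples. The expected number of gradient evaluations is
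\begin{align*}
&N+O\Big(\sqrt{\rho\Lb/\mu}\,\log(\mu R^2/\epsilon)\Big) &&\text{if $f$ is $\mu$ strongly-convex and $\epsilon\le\mu R^2/2$,}\\
&N+O\Big(\sqrt{\rho\Lb R^2/\epsilon}\Big) &&\text{if $f$ is convex and $\epsilon\le LR^2/2$.}
\end{align*}
\end{corollary}

The leading gradient term improves on~\eqref{eq:vbs} when $\Lb<\rho L$. If $\Lb$ is much larger than $\rho L$, our method saves samples but may use more gradients. In the strongly-convex case one can always take $\rho\le L_{\max}/\mu$~\cite[Propositions 1 and 2]{vaswani2019}, so the gradient bound is never worse in order than that of SGD.

A wrong estimate of $\rho$ or $\mu$ cannot make the method diverge. By Lemma~\ref{lem:inner} in the appendix, the distance to any given minimizer is almost surely non-increasing, whatever the step-sizes. Appendix~\ref{app:additive} extends both theorems to the SGC with an additive error.

\section{Non-convex losses satisfying the SGC}
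\label{sec:nonconvex}
We now keep $f$ convex but only ask that the losses be \emph{$\ell$-weakly convex}, meaning that every $f_z+\frac\ell2\normsq\cdot$ is convex. Proximal subproblems of $f$ with parameter at most $1/\ell$ then have convex losses, so the method of Section~\ref{sec:acc} can solve them. We place it inside an accelerated proximal scheme in the style of Monteiro and Svaiter~\cite{monteiro2013}. The algorithm and the proof are in Appendix~\ref{app:weak}.

\begin{theorem}[Weakly-convex losses]
\label{thm:weak}
Suppose that the losses are $\ell$-weakly convex and the SGC holds with constant $\rho$. If $f$ is $\mu$ strongly-convex, the expected error can be halved with
\[
N=\tilde O\Big(\rho\sqrt{1+\ell/\mu}\Big)\text{ samples and }\ \tilde O\Big(N+\sqrt{\rho\Lb/\mu}\Big)\text{ expected gradient evaluations.}
\]
If $f$ is convex, expected error $\epsilon$ is reached with
\[
N=\tilde O\Big(\rho\sqrt{1+\ell R^2/\epsilon}\Big)\text{ samples and }\ \tilde O\Big(N+\sqrt{\rho\Lb R^2/\epsilon}\Big)\text{ expected gradient evaluations.}
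\]
Here $\tilde O$ hides a factor of at most $\log^4(2+L\Lambda)$, where $\Lambda=1/(\ell+\mu)$ in the first case and $\Lambda=1/(\ell+\epsilon/R^2)$ in the second.
\end{theorem}

Thus the number of samples depends polynomially only on the negative curvature of the losses. Positive curvature enters through logarithms. This improves the sample bounds of~\eqref{eq:vbs} whenever $L\Lambda$ is large.

\section{Optimality of the rates}
\label{sec:optimal}
In this section we return to convex losses and give lower bounds for both resources. The proofs are in Appendix~\ref{app:lower}.

\subsection{Number of samples}
An \emph{estimator} is any rule, possibly randomized, that sees the entire functions $f_{z_0},\dots,f_{z_{k-1}}$ and returns a point $\hat w$.

\begin{theorem}[Exact minimax error]
\label{thm:minimax}
Fix $\rho\ge1$, $L>0$, $\mu\in[0,L]$, $R>0$ and $k\ge1$. Consider all problems with convex smooth losses that satisfy the SGC with constant $\rho$, for which $f$ is $L$-smooth and $\mu$ strongly-convex and $D(w_0)\le R$. Then
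\[
\inf_{\text{estimators}}\ \sup_{\text{problems}}\ \big[\E f(\hat w)-f^*\big]=\frac{LR^2}2\Big(1-\frac1\rho\Big)^k .
\]
\end{theorem}

Theorems~\ref{thm:sc} and~\ref{thm:c} approach this value as $\theta\to1$ and $\lambda_0\to\infty$. For $\rho\ge2$, the number of samples in Corollary~\ref{cor:complexity} is therefore optimal up to constants. The minimax error does not depend on $\mu$, so in the worst case strong convexity saves only computation.

\subsection{Number of gradient evaluations}
Take $w_0=0$. In a \emph{span method}, every query point and the output lie in the span of the sample gradients computed so far. This class contains our method and that of~\cite{vaswani2019}. We even allow the method to choose which loss to evaluate. The next bound adapts the block construction of Lan and Zhou~\cite{lan2018} to unequal smoothness constants.

\begin{proposition}
\label{prop:lower}
Let $\rho$ be an integer and let $R,L_1,\dots,L_\rho>0$. In each case below there is a finite sum of $\rho$ convex losses, the $i$-th being $L_i$-smooth, that satisfies the SGC with constant $\rho$ and has $D(0)=R$. The bound holds for the output $\hat w$ of every span method making at most $T$ gradient evaluations.
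\begin{enumerate}
\item If $\mu>0$ and all $L_i\ge4\rho\mu$, then $f$ is $\mu$ strongly-convex and $f(\hat w)-f^*\ge\frac{\mu R^2}2\exp\big(-8T\sqrt{\mu/(\rho\Lb)}\big)$.
\item For a given $T\ge\rho$, we have $f(\hat w)-f^*\ge\rho\Lb R^2/(5000\,T^2)$.
\end{enumerate}
\end{proposition}

These bounds match the second terms in Corollary~\ref{cor:complexity}. As usual, the first instance is infinite-dimensional. The proofs of Theorems~\ref{thm:sc} and~\ref{thm:c} apply unchanged in a Hilbert space.

A simple example shows why samples must be reused. Let $f$ be Nesterov's worst-case strongly-convex quadratic with $L\ge4\mu$. Let $f_z=\rho f$ with probability $1/\rho$ and $f_z=0$ otherwise. A span method that evaluates each of $k$ samples once sees $k/\rho$ non-zero gradients on average. By~\eqref{eq:nest-sc} below and Jensen's inequality, its expected error is at least $\frac{\mu R^2}2\exp(-8k\sqrt{\mu/L}/\rho)$. On the other hand, this problem has $\Lb=L/\rho$. So, apart from the logarithmic factors, such methods need order $\rho\sqrt{L/\mu}$ gradient evaluations, while ours needs $O(\rho+\sqrt{L/\mu})$.

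\section{Implication for linear models and the perceptron}
\label{sec:linear}
Let $W_z$ be the set of minimizers of $f_z$. Letting $s\to\infty$ in Proposition~\ref{prop:envelope} shows that the SGC implies the \emph{linear regularity} that is assumed in the analysis of random projections~\cite{nedic2010,necoara2019}. The proof is in Appendix~\ref{app:regular}.

\begin{proposition}
\label{prop:regular}
If the losses are convex and the SGC holds with constant $\rho$, then $D(w)^2\le\rho\,\E_z\dist(w,W_z)^2$ for all $w$. Consequently, if $w_{k+1}$ is the projection of $w_k$ onto $W_{z_k}$, then
\[
\E f(w_k)-f^*\le\frac{LR^2}2\Big(1-\frac1\rho\Big)^k .
\]
\end{proposition}

For a linear model, $f_z(w)$ depends only on $x^\top w$, where $x$ is the feature vector. The projection moves $x^\top w$ to the nearest value that minimizes the loss, which costs as much as one SGD step. For these models, the minimax error of Theorem~\ref{thm:minimax} is thus attained at the same order of cost per iteration as in~\eqref{eq:vbs}.

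Consider the squared-hinge loss $\max(0,1-y\,x^\top w)^2$ on data drawn uniformly from $c$ unit vectors that are separable with margin $\tau$. By~\cite[Lemma 1]{vaswani2019}, the SGC holds with $\rho=c/\tau^2$. We have $L\le2$, $f^*=0$ and, for $w_0=0$, $R=1/\tau$. The loss is at least $1$ on a misclassified point, so the probability of a mistake after $k$ steps is at most $\tau^{-2}(1-\tau^2/c)^k$. For every $k\ge1$, this is smaller than the bound $2c^2/(\tau^6k^2)$ of the accelerated perceptron in~\cite{vaswani2019}. The update here is the classical relaxation method, whose linear convergence on finite systems is known~\cite{goffin1980,leventhal2010}. What Proposition~\ref{prop:regular} adds is that the SGC alone forces this behaviour, for all convex smooth losses.

\section{Conclusion}
For convex losses, the SGC is equivalent to an inequality between Moreau envelopes at every scale. We used this to reduce the number of samples for accelerated SGD to the optimal $O(\rho\log(1/\epsilon))$, with or without strong convexity. The same algorithm finds the smoothness constants by a line-search and makes an optimal number of gradient evaluations among span methods. We do not know whether the factor $\sqrt{\ell/\mu}$ in Theorem~\ref{thm:weak} is necessary. It is also open whether the optimal number of samples can be combined with the gradient count of~\eqref{eq:vbs} when $\Lb$ is much larger than $\rho L$.

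\appendix
\section{Allowing an additive error}
\label{app:additive}
Following~\cite{vaswani2019}, we also consider the weaker condition
\begin{equation}
\E_z\normsq{\nabla f_z(w)}\le\rho\normsq{\nabla f(w)}+\sigma^2\qquad\text{for all }w. \label{eq:sgc-add}
\end{equation}

\begin{theorem}[Strongly convex]
\label{thm:sc-add}
If the losses are convex, \eqref{eq:sgc-add} holds and $f$ is $\mu$ strongly-convex, then a constant step-size $s$ gives
\[
\E\,D(w_k)^2\le\Big(1-\frac{\theta s\mu}{1+\rho s\mu}\Big)^kR^2+\frac{s(1+\rho s\mu)}\mu\,\sigma^2 .
\]
\end{theorem}

\begin{theorem}[Convex]
\label{thm:c-add}
If the losses are convex and~\eqref{eq:sgc-add} holds, then the step-sizes of Theorem~\ref{thm:c} give
\[
\E f(w_k)-f^*\le(1+L\lambda_k)\Big(\frac{R^2}{2\lambda_0}+\frac{\lambda_0\sigma^2}{2(\rho-\theta)}\Big).
\]
\end{theorem}

We prove these together with Theorems~\ref{thm:sc} and~\ref{thm:c}.

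\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:envelope}}
\label{app:envelope}
Assume~\eqref{eq:sgc-add}. Let $p=\prox_{\rho sf}(w)$, so that $w-p=\rho s\nabla f(p)$. The point $p$ does not depend on $z$. Each $f_z$ lies above its tangent at $p$, so~\eqref{eq:affine} gives
\[
\M_sf_z(w)\ge f_z(p)+\ip{\nabla f_z(p)}{w-p}-\frac s2\normsq{\nabla f_z(p)}.
\]
Taking expectations and applying~\eqref{eq:sgc-add} at $p$,
\begin{equation}
\E\,\M_sf_z(w)\ge f(p)+\frac{\rho s}2\normsq{\nabla f(p)}-\frac{s\sigma^2}2=\M_{\rho s}f(w)-\frac{s\sigma^2}2. \label{eq:envelope-add}
\end{equation}
For $\sigma=0$ this is~\eqref{eq:envelope}.

Conversely, smoothness of $f_z$ and convexity of $f$ give
\[
\M_sf_z(w)\le f_z(w)-\frac{s\normsq{\nabla f_z(w)}}{2(1+sL_z)},\qquad
\M_{\rho s}f(w)\ge f(w)-\frac{\rho s}2\normsq{\nabla f(w)}.
\]
Hence~\eqref{eq:envelope} implies $\E\big[\normsq{\nabla f_z(w)}/(1+sL_z)\big]\le\rho\normsq{\nabla f(w)}$. Letting $s\downarrow0$, the SGC follows by monotone convergence. \qed

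\subsection{Analysis of one iteration}

\begin{lemma}
\label{lem:inner}
Let $\phi$ be convex and $L_\phi$-smooth. The procedure~\eqref{eq:inner}--\eqref{eq:test} stops after at most $1+5\sqrt{BL_\phi}$ trials. Its output $h$ satisfies, for all $u$,
\begin{equation}
\normsq{w-\theta sh-u}\le\normsq{w-u}-2\theta s\big[\M_s\phi(w)-\phi(u)\big]. \label{eq:one-sample}
\end{equation}
\end{lemma}

\begin{proof}
We first give the standard estimate-sequence argument, indexing only accepted steps. Let $m_j$ be the tangent of $\phi$ at $\zeta_j$, and define
\[
\psi=\phi+\frac1{2s}\normsq{\cdot-w},\qquad
\chi_j=m_j+\frac1{2s}\normsq{\cdot-w},\qquad
\Psi_j=\frac12\normsq{\cdot-w}+\sum_{i<j}a_i\chi_i .
\]
Each $\chi_j$ is convex and $\chi_j\le\psi$. The function $\Psi_j$ is $1$ strongly-convex and is minimized at $v_j$. We claim that $A_j\psi(x_j)\le\Psi_j(v_j)$. This is clear for $j=0$. If it holds for $j$, then
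\begin{align*}
\Psi_{j+1}(v_{j+1})&\ge\Psi_j(v_j)+\tfrac12\normsq{v_{j+1}-v_j}+a_j\chi_j(v_{j+1})\\
&\ge A_j\chi_j(x_j)+a_j\chi_j(v_{j+1})+\tfrac12\normsq{v_{j+1}-v_j}\\
&\ge A_{j+1}\Big[\chi_j(x_{j+1})+\frac H2\normsq{x_{j+1}-\zeta_j}\Big]\ \ge\ A_{j+1}\psi(x_{j+1}).
\end{align*}
The third inequality uses convexity of $\chi_j$, together with $x_{j+1}-\zeta_j=\alpha_j(v_{j+1}-v_j)$ and $H\alpha_j^2A_{j+1}=1$. The last one is~\eqref{eq:test}.

Suppose that the procedure stops after $K$ accepted steps, and let $m=A_K^{-1}\sum_{j<K}a_jm_j$. This function is affine, has gradient $h$, and satisfies $m\le\phi$. Put $t=A_K/(1+A_K/s)$. Then $\Psi_K/A_K=m+\frac1{2t}\normsq{\cdot-w}$, and $A_K\ge B$ gives $t\ge\theta s$. By the claim and~\eqref{eq:affine},
\[
\M_s\phi(w)\le\psi(x_K)\le m(w)-\frac t2\normsq h\le m(w)-\frac{\theta s}2\normsq h .
\]
Now~\eqref{eq:one-sample} follows from $m(u)\le\phi(u)$ and the identity
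\[
\normsq{w-\theta sh-u}=\normsq{w-u}-2\theta s\Big[m(w)-\frac{\theta s}2\normsq h-m(u)\Big].
\]

It remains to count the trials. The test passes whenever $H\ge L_\phi$. If $BL_\phi\le1$, the first trial is accepted and gives $A_1=B$. Otherwise $H\le2L_\phi$ throughout, and the number of rejected trials is at most $1+\log_2(BL_\phi)\le2\sqrt{BL_\phi}$. Each accepted step satisfies
\[
\sqrt{A_{j+1}}-\sqrt{A_j}\ge\frac{a_j}{2\sqrt{A_{j+1}}}=\frac1{2\sqrt H}\ge\frac1{\sqrt{8L_\phi}},
\]
so $K\le1+\sqrt{8BL_\phi}$. The total is at most $1+5\sqrt{BL_\phi}$.
\end{proof}

Let $\E_k$ denote expectation given $z_0,\dots,z_{k-1}$. Combining~\eqref{eq:one-sample} with~\eqref{eq:envelope-add}, for any $u$ determined by these samples,
\begin{equation}
\E_k\normsq{w_{k+1}-u}\le\normsq{w_k-u}-2\theta s_k\big[\M_{\rho s_k}f(w_k)-f(u)\big]+\theta s_k^2\sigma^2. \label{eq:key}
\end{equation}
The expected number of gradient evaluations in iteration $k$ is at most
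\begin{equation}
1+5\sqrt{\theta s_k\Lb/(1-\theta)}. \label{eq:cost}
\end{equation}

\subsection{Proof of Theorems~\ref{thm:sc} and~\ref{thm:sc-add}}
\label{app:sc}
For all $u,w$ and $\lambda>0$, the Cauchy--Schwarz inequality gives
\[
D(w)^2\le\big(D(u)+\norm{w-u}\big)^2\le\Big(\frac1\mu+\lambda\Big)\Big(\mu D(u)^2+\frac1\lambda\normsq{w-u}\Big).
\]
We use $\mu D(u)^2\le2(f(u)-f^*)$ and minimize over $u$ to get
\[
\M_\lambda f(w)-f^*\ge\frac{\mu}{2(1+\lambda\mu)}D(w)^2 .
\]
In~\eqref{eq:key}, take $u$ to be the minimizer of $f$. With $\gamma=\theta s\mu/(1+\rho s\mu)$, we obtain
\[
\E_kD(w_{k+1})^2\le(1-\gamma)D(w_k)^2+\theta s^2\sigma^2 .
\]
Iterating proves Theorem~\ref{thm:sc-add}, and $\sigma=0$ gives the first claim of Theorem~\ref{thm:sc}. If $\rho s\mu=\theta/(1-\theta)$, then $\gamma=\theta^2/\rho$. The remaining claims follow from $f-f^*\le\frac L2D^2$ and~\eqref{eq:cost}. \qed

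\subsection{Proof of Theorems~\ref{thm:c} and~\ref{thm:c-add}}
\label{app:c}
We use a Moreau envelope as the potential, following Davis and Drusvyatskiy~\cite{davis2019}. Letting its parameter shrink in order to control the last iterate is an idea that appears in~\cite{grimmer2026,condat2026}. Here Proposition~\ref{prop:envelope} lets it shrink geometrically from an arbitrarily large initial value.

Let $u=\prox_{\lambda_kf}(w_k)$. Recall that $\rho s_k=\lambda_k$ and $\lambda_{k+1}+\theta s_k=\lambda_k$. By the definition of the envelope and~\eqref{eq:key},
\begin{align*}
2\lambda_{k+1}\E_k\M_{\lambda_{k+1}}f(w_{k+1})
&\le2\lambda_{k+1}f(u)+\E_k\normsq{w_{k+1}-u}\\
&\le2\lambda_kf(u)+\normsq{w_k-u}-2\theta s_k\M_{\lambda_k}f(w_k)+\theta s_k^2\sigma^2\\
&=2\lambda_{k+1}\M_{\lambda_k}f(w_k)+\theta s_k^2\sigma^2 .
\end{align*}
We divide by $2\lambda_{k+1}$ and sum over the iterations. Since $\M_{\lambda_0}f(w_0)\le f^*+R^2/(2\lambda_0)$ and
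\[
\sum_{i\ge0}\frac{\theta s_i^2}{2\lambda_{i+1}}=\frac{\theta}{2\rho(\rho-\theta)}\sum_{i\ge0}\lambda_i=\frac{\lambda_0}{2(\rho-\theta)},
\]
this yields
\begin{equation}
\E\,\M_{\lambda_k}f(w_k)-f^*\le\frac{R^2}{2\lambda_0}+\frac{\lambda_0\sigma^2}{2(\rho-\theta)}. \label{eq:env-bound}
\end{equation}

To pass from the envelope to $f$, let $p=\prox_{\lambda f}(w)$ and $g=\nabla f(p)$. Smoothness gives $\normsq g\le2L(f(p)-f^*)$. As $w-p=\lambda g$, it also gives
\begin{align*}
f(w)-f^*&\le f(p)-f^*+\lambda\normsq g+\frac{L\lambda^2}2\normsq g\\
&\le(1+L\lambda)\Big(f(p)-f^*+\frac\lambda2\normsq g\Big)=(1+L\lambda)\big(\M_\lambda f(w)-f^*\big).
\end{align*}
With~\eqref{eq:env-bound}, this proves Theorem~\ref{thm:c-add}. Setting $\sigma=0$ gives the error bound of Theorem~\ref{thm:c}. For the gradient count, we sum~\eqref{eq:cost} and use $\sum_{i\ge0}(1-\theta/\rho)^{i/2}\le2\rho/\theta$. \qed

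\subsection{Proof of Corollary~\ref{cor:complexity}}
\label{app:cor}
Take $\theta=1/2$. In the convex case, apply Theorem~\ref{thm:c} with $\lambda_0=R^2/\epsilon$ and $k=\lceil2\rho\log(LR^2/\epsilon)\rceil$.

In the strongly-convex case, first run $k_1=\lceil4\rho\log(\mu R^2/\epsilon)\rceil$ iterations with $s=1/(\rho\mu)$. Theorem~\ref{thm:sc} gives $\E D(w_{k_1})^2\le\epsilon/\mu$. From this point, run $k_2=\lceil2\rho\log(L/\mu)\rceil$ iterations of the schedule of Theorem~\ref{thm:c} with $\lambda_0=1/\mu$. The expected error is then at most $\mu\,\E D(w_{k_1})^2\le\epsilon$. The number of samples is $N=k_1+k_2$, and the expected number of gradient evaluations is at most $N+5k_1\sqrt{\Lb/(\rho\mu)}+20\sqrt{\rho\Lb/\mu}$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}
\label{app:weak}
Throughout this subsection the losses are $\ell$-weakly convex and satisfy~\eqref{eq:sgc}. For a random vector $X$, write $\rms X=(\E\normsq X)^{1/2}$.

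Let $F=f+\frac1{2\lambda}\normsq{\cdot-y}$ and $p=\prox_{\lambda f}(y)$. Then $\nabla F(u)=[\nabla f(u)-\nabla f(p)]+(u-p)/\lambda$. By convexity of $f$, these two terms have a non-negative inner product. Therefore
\begin{equation}
\norm{\nabla f(u)-\nabla f(p)}\le\norm{\nabla F(u)},\qquad\norm{u-p}\le\lambda\norm{\nabla F(u)}. \label{eq:monotone}
\end{equation}

\begin{lemma}
\label{lem:prox}
Let $\lambda\ell\le1$ and $\delta\in(0,1/2]$. There is a procedure $P(y,\lambda,\delta)$ whose output $x$ satisfies $\rms{x-p}\le\delta\lambda\norm{\nabla f(p)}$, where $p=\prox_{\lambda f}(y)$. It uses $n=\lceil20\rho\delta^{-2}\log(2/\delta^2)\rceil$ samples and $O\big(n+\sqrt{\rho\lambda\Lb}\,\delta^{-1}\log(1/\delta)\big)$ expected gradient evaluations.
\end{lemma}

\begin{proof}
The losses $F_z=f_z+\frac1{2\lambda}\normsq{\cdot-y}$ are convex and $(L_z+1/\lambda)$-smooth. Their mean $F$ is $1/\lambda$ strongly-convex with minimizer $p$. The gradients of $F_z$ and $f_z$ have the same variance, so~\eqref{eq:sgc} and~\eqref{eq:monotone} give
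\[
\E\normsq{\nabla F_z(u)}\le\normsq{\nabla F(u)}+(\rho-1)\normsq{\nabla f(u)}\le2\rho\normsq{\nabla F(u)}+2\rho\normsq{\nabla f(p)}.
\]
This is~\eqref{eq:sgc-add} with constant $2\rho$ and $\sigma^2=2\rho\normsq{\nabla f(p)}$.

Run $n$ iterations of~\eqref{eq:outer} on the losses $F_z$, starting from $y$, with $\theta=1/2$ and $s=\lambda\delta^2/(8\rho)$. The initial distance is $\lambda\norm{\nabla f(p)}$, so Theorem~\ref{thm:sc-add} gives
\[
\E\normsq{x-p}\le\Big[\Big(1-\frac{\delta^2}{20\rho}\Big)^n+\frac{\delta^2}4\Big(1+\frac{\delta^2}4\Big)\Big]\lambda^2\normsq{\nabla f(p)}\le\delta^2\lambda^2\normsq{\nabla f(p)}.
\]
By Lemma~\ref{lem:inner}, each sample costs at most $1+5\sqrt{s(L_z+1/\lambda)}\le3+5\sqrt{sL_z}$ evaluations.
\end{proof}

For acceleration we need a point at which the gradient of the proximal objective is small. We obtain one by repeatedly halving the proximal parameter. This is a variant of recursive regularization~\cite{allenzhu2018,foster2019}.

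\begin{lemma}
\label{lem:refine}
Let $\Lambda\ell\le1$ and $J=\max\{2,\lceil\log_2(L\Lambda)\rceil\}$. There is a procedure $Q(y)$ whose output $x$ satisfies
\begin{equation}
\E\ip{\nabla f(x)}{y-x}\ge\frac\Lambda2\,\E\normsq{\nabla f(x)}. \label{eq:hpe}
\end{equation}
It uses $O(\rho J^4)$ samples and $O\big(\rho J^4+J^2\sqrt{\rho\Lambda\Lb}\big)$ expected gradient evaluations.
\end{lemma}

\begin{proof}
Let $\delta=1/(16J+12)$ and $\Lambda_j=2^{-j}\Lambda$. With fresh samples in each call, compute
\[
x_1=P(y,\Lambda,\delta),\qquad h=\frac{y-x_1}\Lambda,\qquad x_{j+1}=P(x_j+\Lambda_jh,\Lambda_j,\delta)\quad(1\le j\le J),
\]
and return $x=x_{J+1}$. The costs follow from Lemma~\ref{lem:prox}, since $\sum_j\sqrt{\Lambda_j}=O(\sqrt\Lambda)$.

For $0\le j\le J$, let $p_j$ be the exact proximal point approximated by $x_{j+1}$. Define
\[
e_j=x_{j+1}-p_j,\qquad d_j=\nabla f(p_j)-h,\qquad\Gamma=\norm{\nabla f(p_0)}.
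\]
Lemma~\ref{lem:prox}, applied conditionally, gives $\rms{e_j}\le\delta\Lambda_j\rms{\nabla f(p_j)}$. We have $d_0=e_0/\Lambda$, so $\rms{d_0}\le\delta\Gamma$ and $\rms h\le(1+\delta)\Gamma$.

Let $\tilde f=f-\ip h\cdot$. For $j\ge1$ we have $x_j-p_j=\Lambda_jd_j$, that is, $p_j=\prox_{\Lambda_j\tilde f}(x_j)$. Since $\tilde f$ is convex, the map $u\mapsto(u-\prox_{\lambda\tilde f}(u))/\lambda$ is $1/\lambda$-Lipschitz and has norm at most $\|\nabla\tilde f(u)\|$. Comparing its values at $x_j$ and $p_{j-1}$ for $\lambda=\Lambda_j$,
\[
\norm{d_j}\le\norm{d_{j-1}}+\norm{e_{j-1}}/\Lambda_j .
\]
It follows by induction on $j\le J$ that
\[
\rms{d_j}\le(4j+1)\delta\Gamma,\qquad
\rms{\nabla f(p_j)}\le\rms h+\rms{d_j}\le2\Gamma,\qquad
\rms{e_j}\le2\delta\Lambda_j\Gamma .
\]
Using $L\Lambda_J\le1$ and $x_{j+1}-x_j=e_j-\Lambda_jd_j$ for $j\ge1$, we get
\[
\rms{\nabla f(x)-h}\le\rms{d_J}+L\rms{e_J}\le(4J+3)\delta\Gamma,\qquad
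\rms{x-x_1}\le(4J+3)\delta\Lambda\Gamma .
\]

Now let $F=f+\frac1{2\Lambda}\normsq{\cdot-y}$. Then $\nabla F(x)=\nabla f(x)-h+(x-x_1)/\Lambda$, so $\rms{\nabla F(x)}\le(8J+6)\delta\Gamma=\Gamma/2$. By~\eqref{eq:monotone}, $\rms{x-p_0}\le\Lambda\Gamma/2$. Since $\norm{y-p_0}=\Lambda\Gamma$, this gives $\rms{x-y}\ge\Lambda\Gamma/2$. Hence
\[
\E\normsq{\nabla f(x)+\frac{x-y}\Lambda}\le\frac{\Gamma^2}4\le\frac{\E\normsq{x-y}}{\Lambda^2}.
\]
Expanding the square gives~\eqref{eq:hpe}.
\end{proof}

We can now define the algorithm of Theorem~\ref{thm:weak}. Let $b_k=\Lambda(k+1)/4$ and $C_k=\Lambda k(k+1)/8$, so that $C_{k+1}=C_k+b_k$ and $b_k^2\le\Lambda C_{k+1}/2$. Starting from $v_0=w_0$, set
\[
y_k=\frac{C_kw_k+b_kv_k}{C_{k+1}},\qquad w_{k+1}=Q(y_k),\qquad v_{k+1}=v_k-b_k\hat g_k ,
\]
where $\hat g_k$ is the average of $\lceil\rho\rceil$ fresh stochastic gradients at $w_{k+1}$. Write $g_k=\nabla f(w_{k+1})$ and let $w^*$ be the minimizer nearest to $w_0$. Conditionally on all earlier samples, $\hat g_k$ has mean $g_k$ and, by the SGC, second moment at most $2\normsq{g_k}$. This fact and the convexity of $f$ give
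\begin{align*}
\tfrac12\E\normsq{v_{k+1}-w^*}-\tfrac12\E\normsq{v_k-w^*}&\le-b_k\E\ip{g_k}{v_k-w^*}+b_k^2\,\E\normsq{g_k},\\
C_{k+1}[f(w_{k+1})-f^*]-C_k[f(w_k)-f^*]&\le C_{k+1}\ip{g_k}{w_{k+1}-y_k}+b_k\ip{g_k}{v_k-w^*}.
\end{align*}
Take the expectation of the second line and add it to the first. By~\eqref{eq:hpe}, the right-hand side is at most $(b_k^2-\Lambda C_{k+1}/2)\,\E\normsq{g_k}\le0$. Summing over the iterations,
\[
\E f(w_k)-f^*\le\frac{D(w_0)^2}{2C_k}\le\frac{4D(w_0)^2}{\Lambda k^2}.
\]

In the convex case, take $\Lambda=1/(\ell+\epsilon/R^2)$ and $k=\lceil2\sqrt{1+\ell R^2/\epsilon}\,\rceil$. The error is at most $\epsilon$, and $k\sqrt\Lambda\le3R/\sqrt\epsilon$. In the strongly-convex case, take $\Lambda=1/(\ell+\mu)$ and $k=\lceil4\sqrt{1+\ell/\mu}\,\rceil$. The error is at most $\mu D(w_0)^2/4\le(f(w_0)-f^*)/2$, and $k\sqrt\Lambda\le5/\sqrt\mu$. In both cases, multiplying the costs in Lemma~\ref{lem:refine} by $k$ gives the stated bounds. \qed

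\subsection{Proofs of the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:c} by letting $\theta\to1$ and $\lambda_0\to\infty$.

For the lower bound, fix a unit vector $e$ and let $w^*=w_0\pm Re$ with a uniformly random sign. Let $f_z(w)=\frac{\rho L}2\normsq{w-w^*}$ with probability $1/\rho$, and $f_z=0$ otherwise. Then $f=\frac L2\normsq{\cdot-w^*}$ and the SGC holds with equality, so both problems are in the class. With probability $(1-1/\rho)^k$, all $k$ sampled losses are zero. On this event $\hat w$ is independent of the sign, and the average of $\normsq{\hat w-w^*}$ over the sign is $\normsq{\hat w-w_0}+R^2\ge R^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use two results of Nesterov~\cite[Theorems 2.1.7 and 2.1.13]{nesterov2004}. They concern any point $x$ that a span method started at $0$ can produce from at most $m$ gradients of a function $\phi$ with minimizer $x^*$. By rescaling, $\norm{x^*}$ can be prescribed. First, for every $L'>0$ and $m\ge1$, there is an $L'$-smooth convex quadratic with a unique minimizer for which
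\begin{equation}
\phi(x)-\phi(x^*)\ge\frac{3L'\normsq{x^*}}{32(m+1)^2}. \label{eq:nest-c}
\end{equation}
Second, for $\kappa=L'/\mu'\ge4$, there is an $L'$-smooth, $\mu'$ strongly-convex quadratic on the space of square-summable sequences for which, for all $m$,
\begin{equation}
\normsq{x-x^*}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2m}\normsq{x^*}\ge e^{-8m/\sqrt\kappa}\normsq{x^*}. \label{eq:nest-sc}
\end{equation}

Split $w$ into $\rho$ blocks and let $f_i(w)=\phi_i(w^{(i)})$. The gradients $\nabla f_i(w)$ are mutually orthogonal, so the SGC holds with constant $\rho$. Define $\omega_i=\sqrt{L_i}/(\rho\sqrt{\Lb})$, which sum to $1$, and give the minimizer of $\phi_i$ squared norm $\omega_iR^2$. Suppose that $\nabla f_i$ is evaluated $T_i$ times, with $\sum_iT_i\le T$. Then block $i$ of the output is produced by a span method from $T_i$ gradients of $\phi_i$.

For part 1, take $\phi_i$ from~\eqref{eq:nest-sc} with $L'=L_i$ and $\mu'=\rho\mu$. Then $f$ is $\mu$ strongly-convex, and Jensen's inequality gives
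\[
\normsq{\hat w-w^*}\ge R^2\sum_i\omega_i\exp\Big(-8T_i\sqrt{\rho\mu/L_i}\Big)\ge R^2\exp\Big(-8T\sqrt{\mu/(\rho\Lb)}\Big).
\]
Multiplying by $\mu/2$ gives the claim.

For part 2, take $\phi_i$ from~\eqref{eq:nest-c} with $L'=L_i$ and $m=m_i=\lceil2T\omega_i\rceil$. The blocks with $T_i>m_i$ have total weight at most $1/2$, and those with $\omega_i<1/(4\rho)$ have total weight at most $1/4$. So the set $I$ of remaining blocks has weight at least $1/4$. For $i\in I$ we have $T\omega_i\ge1/4$, and hence $m_i+1\le10T\omega_i$. Since $L_i/\omega_i^2=\rho^2\Lb$,
\[
f(\hat w)-f^*\ge\frac1\rho\sum_{i\in I}\frac{3L_i\omega_iR^2}{3200\,T^2\omega_i^2}\ge\frac{3\rho\Lb R^2}{12800\,T^2}\ge\frac{\rho\Lb R^2}{5000\,T^2}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regular}}
\label{app:regular}
Let $f_z^*=\min f_z$. By the SGC, $\E f_z^*=f^*$. Choosing the projection of $w$ onto $W_z$ in the definition of the envelope gives $2s(\M_sf_z(w)-f_z^*)\le\dist(w,W_z)^2$. With $p_s=\prox_{\rho sf}(w)$, Proposition~\ref{prop:envelope} then yields
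\[
\rho\,\E\dist(w,W_z)^2\ge2\rho s\big(\M_{\rho s}f(w)-f^*\big)=2\rho s\big(f(p_s)-f^*\big)+\normsq{w-p_s}.
\]
The right-hand side is also at most $D(w)^2$. Thus $p_s$ stays bounded and $f(p_s)\to f^*$ as $s\to\infty$, so every cluster point of $p_s$ lies in $W^*$. It follows that $\liminf_{s\to\infty}\normsq{w-p_s}\ge D(w)^2$, which proves the first claim.

The rest is the usual argument for random projections~\cite{nedic2010}. Let $u$ be the point of $W^*$ nearest to $w_k$. Almost surely $u\in W_{z_k}$, so
\[
D(w_{k+1})^2\le\normsq{w_{k+1}-u}\le D(w_k)^2-\dist(w_k,W_{z_k})^2 .
\]
Hence $\E_kD(w_{k+1})^2\le(1-1/\rho)D(w_k)^2$. Iterating and using $f-f^*\le\frac L2D^2$ completes the proof. \qed

\end{document}
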